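\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{propo1}{Proposition i}
\newtheorem*{propo2}{Proposition ii}
\newtheorem*{propo3}{Proposition iii}
\theoremstyle{remark}
\newtheorem{obs}{Remark}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\med}{med}

\title{The dimension-free complexity exponent of monotone optimal control problems with Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
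\maketitle

\begin{abstract}
We consider the infinite horizon optimal control problem with a scalar non-decreasing control, discount $\lambda$, and bounded data on $\RR^\nu$ that are Lipschitz for the Euclidean norm. We ask how many evaluations of the data are needed, in the worst case over all dimensions $\nu$, to compute the value at one point with error $\eps$.

The answer is $\exp(\Theta(\eps^{-2/(3\gamma)}))$, where $\gamma=\min\{1,\lambda/L_g\}$ and $L_g$ is the Lipschitz constant of the dynamics. If $\lambda=L_g$, the exponent has an extra factor $\log^{2/3}(1/\eps)$. The upper bound comes from a deterministic fully discrete scheme with no mesh in the state space, whose arithmetic cost is linear in $\nu$. The lower bound holds for all randomized algorithms.

In contrast, searching a list of controls fixed in advance costs at least $\exp(c\,\eps^{-1/\gamma})$, and so does every algorithm if monotonicity is dropped. The monotone problem is weakly tractable exactly when $\lambda>\frac23L_g$.

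We obtain the same complexity for games with one monotone control per player, and for systems that switch among a fixed number of Lipschitz vector fields.
\end{abstract}

\section{Introduction}

We determine how the cost of solving the infinite horizon monotone optimal control problem grows with the accuracy when the dimension of the state is unrestricted. The setting is that of Philipp, Aragone and Parente \cite{PAP}, with all of $\RR^\nu$ as state space.

The state obeys
\begin{equation}\label{dinam}
\dot y(t)=g(y(t),\alpha(t)),\quad t>0,\qquad y(0)=x\in\RR^\nu .
\end{equation}
For $a\in[0,1]$, the set $\calA(a)$ of admissible controls consists of the non-decreasing functions $\alpha:[0,\infty)\to[a,1]$. Given a discount $\lambda>0$, the cost and the value are
\begin{equation}\label{defu}
J(x,\alpha)=\int_0^\infty f(y(t),\alpha(t))e^{-\lambda t}\,dt,\qquad u(x,a)=\inf_{\alpha\in\calA(a)}J(x,\alpha).
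\end{equation}
We write $\|\cdot\|$ for the \emph{Euclidean} norm and fix positive numbers $L_g,M_g,L_f,M_f$. Our hypotheses are that, on $\RR^\nu\times[0,1]$,
\begin{align}
\|g(x,a)-g(\bar x,\bar a)\|&\le L_g(\|x-\bar x\|+|a-\bar a|), & \|g(x,a)\|&\le M_g,\label{condg}\\
|f(x,a)-f(\bar x,\bar a)|&\le L_f(\|x-\bar x\|+|a-\bar a|), & |f(x,a)|&\le M_f.\label{condf}
\end{align}
Problems of this kind go back to Barron and Jensen \cite{BJ80}. Their value functions are viscosity solutions of quasi-variational Hamilton--Jacobi--Bellman inequalities \cite{Bar85}. We put $\gamma=\min\{1,\lambda/L_g\}$. For $\lambda\ne L_g$, the function $u$ is H\"older continuous with this exponent.

\subsection{Discretization in time and control space}

Restricting the jump times and the levels of the control to multiples of $h$ produces an error $O(h^\gamma)$ when $\lambda\neq L_g$, without any semiconcavity (see \cite{PAP0,PAP}). The resulting problem can be solved on the tree of its trajectories, as in \cite{AFS,SAF}. The tree for monotone controls is counted in \cite[\S5.3]{KS}. Its size does not depend on $\nu$, but for the step $h\approx\eps^{1/\gamma}$ it has, before pruning, at least $\exp(c\,\eps^{-1/\gamma})$ nodes.

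A better choice of discrete controls does not help. We show in Theorem \ref{limits} that every list which contains an $\eps$-optimal control for all data is this long. We are not aware of an earlier dimension-free bound with a smaller exponent under \eqref{condg}--\eqref{condf}. For discrete-time stochastic models, the cost of dynamic programming is studied in \cite{CT}, and the cost of finding the value at a single state in \cite{KMN,One}.

\subsection{Fully discrete problem and its cost}

In \cite{PAP} the state is also discretized, by linear finite elements of diameter $k$, and the error is estimated by
\begin{equation}\label{old}
C\Big(h+\frac{k}{\sqrt h}\Big)^{\gamma}.
\end{equation}
The cost of that scheme is polynomial in $1/\eps$ for fixed $\nu$, and exponential in $\nu$.

To compare methods we use the real-number model. An algorithm receives $x,a,\eps$ and the constants of the problem, and evaluates $(g,f)$ at points that it chooses adaptively. An \emph{operation} is an arithmetic operation, a comparison or an exponential. Let $\calC(\eps,\nu)$ be the least $Q$ for which some randomized algorithm, making at most $Q$ evaluations, returns a number within $\eps$ of $u(x,a)$ with probability at least $2/3$, for all $(x,a)$ and all data satisfying \eqref{condg}--\eqref{condf}. Define
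\begin{equation}\label{defN}
N(\eps)=\left\{\begin{array}{ll}
\eps^{-2/3} & \text{if } L_g<\lambda,\\[1mm]
\eps^{-2L_g/(3\lambda)} & \text{if } L_g>\lambda,\\[1mm]
\big(\eps^{-1}\log(1/\eps)\big)^{2/3} & \text{if } L_g=\lambda.
\end{array}\right.
\end{equation}
Our main result, Theorem \ref{main}, gives for small $\eps$ and all $\nu\ge2$
\[
\tfrac13\,e^{c\min\{\nu,N(\eps)\}}\ \le\ \calC(\eps,\nu)\ \le\ e^{CN(\eps)}.
\]
Thus the number of evaluations is at least exponential in the dimension until $\nu$ is of order $N(\eps)$, and beyond that point its logarithm stays of order $N(\eps)$. The upper bound is attained by a deterministic scheme with $\nu e^{CN(\eps)}$ operations, which also produces an $\eps$-optimal control.

The scheme grows out of the term $k/\sqrt h$ in \eqref{old}. Interpolation errors have mean zero, so in a Euclidean space their squares add, with a constant that depends neither on $\nu$ nor on the number of vertices used. Consider a long step in which both time and control increase by at most $H$. Up to an error $O(H^3)$, its end point is an average of explicit points lying within $k\approx H^2$ of it, and these points can be described by a bounded number of bits on average. We use them in place of the vertices of a mesh. A tree with $e^{O(1/H)}$ nodes then reproduces the dynamics with error $k/\sqrt H=H^{3/2}$, whereas a tree of trajectories of that size has error $H$.

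Several ingredients are borrowed. Reading interpolation weights as transition probabilities is standard \cite{KD}. Replacing an average in a Hilbert space by a sample is Maurey's argument \cite{Pis}. The order $3/2$ is familiar from randomized integration of Lipschitz functions and of differential equations \cite{Bak,HM}. We sample a telescoping series at a random level as in \cite{RG}, and parametrize controls by their completed graphs as in \cite{BR}. The lower bound hides a perturbation in one of many disjoint regions, as is usual in global optimization \cite{NY}.

\begin{obs}
We write $L=L_g$. The positive constants $c,C,\eps_0,n_0$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\lambda,L_g,M_g,L_f,M_f$ and on the numbers $d,K$ of Section 2. They never depend on $\nu$ or on the discretization.
\end{obs}

Section 2 presents an associated finite horizon problem and the scheme. Section 3 contains the main theorem and the lemmas behind it. Section 4 completes the proof and examines the hypotheses. Section 5 treats games and switched systems, and Section 6 concludes.

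\section{The associated finite horizon problem}

We work with a formulation that also covers the problems of Section 5. Fix $d\ge2$, and let $|\cdot|$ be the $\ell^1$ norm on $\RR^d$. For $j=1,\dots,d$, let $X_j$ and $\ell_j$ be maps from $\RR^\nu\times\RR^d_+$ to $\RR^\nu$ and to $\RR$. We assume that $\|X_j\|\le K$, $|\ell_j|\le K$ and
\begin{equation}\label{condX}
\begin{aligned}
\|X_j(y,q)-X_j(\bar y,\bar q)\|&\le L\|y-\bar y\|+K|q-\bar q|,\\
|\ell_j(y,q)-\ell_j(\bar y,\bar q)|&\le K\|y-\bar y\|+K|q-\bar q|.
\end{aligned}
\end{equation}
For $\xi\in\RR^d$ we write $X\xi=\sum_j\xi_jX_j$ and $\ell\xi=\sum_j\xi_j\ell_j$. A \emph{path} is a map $q:[0,\infty)\to\RR^d_+$ with non-decreasing components and $|q(\sigma)|=\sigma$. Its trajectory and its cost are given by
\[
y'=X(y,q)q',\quad y(0)=x,\qquad I(q)=\int_0^\infty e^{-\lambda\sigma}\ell(y,q)q'\,d\sigma .
\]

For problem \eqref{defu} we take $d=2$, $a(q)=\min\{a+q_2,1\}$ and
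\begin{equation}\label{embed}
X_1=g(y,a(q)),\qquad \ell_1=e^{\lambda(a(q)-a)}f(y,a(q)),\qquad X_2=0,\qquad \ell_2=0.
\end{equation}
Given $\alpha\in\calA(a)$, draw the graph of $\alpha-a$ starting from the origin, and fill its jumps with vertical segments. This gives a path with $q_2\le1-a$, and every such path arises in this way. The substitution $t=q_1(\sigma)$ shows that $I(q)=J(x,\alpha)$.

Errors will be measured by the modulus
\[
\omega(\delta)=\int_0^\infty e^{-\lambda\sigma}\min\{1,\delta e^{L\sigma}\}\,d\sigma .
\]
It is concave and non-decreasing, with $\omega(0)=0$. Hence multiplying $\delta$ by a constant changes $\omega(\delta)$ by at most that factor. Also $\delta\le\lambda\,\omega(\delta)$ for $\delta\le1$.

\subsection{Discretization of the paths}

Let $n\ge n_0$ be a perfect square. We use a short step $h$ and long steps $H_i$:
\[
h=n^{-3/2},\qquad \sigma_0=0,\qquad H_i=\frac{(1+\lfloor\sigma_i\rfloor)^2}{n},\qquad \sigma_{i+1}=\sigma_i+H_i .
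\]
The $H_i$ are non-decreasing and $R_i=H_i/h$ is an integer. Let $\mu$ be the first index with $he^{L\sigma_\mu}\ge1$. The horizon is $T=\sigma_\mu$.

For $i<\mu$ we have $\sigma_i<\frac3{2L}\log n$. At most $1+n/(1+k)^2$ indices satisfy $\lfloor\sigma_i\rfloor=k$. Therefore, if $n_0$ is large,
\begin{equation}\label{sizes}
\mu\le3n,\qquad R_i\le n\quad\text{and}\quad H_i\le1\quad\text{for } i<\mu .
\end{equation}
The steps with $i<\mu$ and $\lfloor\sigma_i\rfloor=k$ have total length at most $2$. Summing over $k$ gives
\begin{equation}\label{sums}
\sum_{i<\mu}H_i^3e^{-L\sigma_i}\le Cn^{-2}\le Ch,\qquad \sum_{i<\mu}H_i^4e^{-2L\sigma_i}\le Cn^{-3}=Ch^2 .
\end{equation}

Let $Q_h=h\ZZ^d\cap\RR^d_+$. A \emph{word} $w=(j_1,\dots,j_R)$ with letters in $\{1,\dots,d\}$ acts on $(y^0,q^0)=(y,q)\in\RR^\nu\times Q_h$ by the Euler steps
\begin{equation}\label{euler}
y^k=y^{k-1}+hX_{j_k}(y^{k-1},q^{k-1}),\qquad q^k=q^{k-1}+he_{j_k},
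\end{equation}
where the $e_j$ are the basis vectors. We set
\[
\Phi_w(y,q)=y^R,\qquad q_w=q^R,\qquad I_w(y,q)=h\sum_{k=1}^Re^{-\lambda|q^{k-1}|}\ell_{j_k}(y^{k-1},q^{k-1}).
\]

Suppose that each $q\in Q_h$ carries a \emph{selection rule} $\sel_q(F_1,\dots,F_d)$. By this we mean a function built from some of its arguments by minima and maxima, and computable with $C$ operations. For problem \eqref{defu} the rule is $\min\{F_1,F_2\}$ if $q_2+h\le1-a$, and $F_1$ otherwise. The finite horizon value $v$ is defined by $v(y,q)=0$ for $|q|=T$ and
\[
v(y,q)=\sel_q\Big[j\mapsto I_j(y,q)+v\big(\Phi_j(y,q),q+he_j\big)\Big]\qquad\text{for } |q|<T .
\]
Both $|I_w|$ and $|v|$ are at most $K'=K(1+1/\lambda)$. The rules commute with the addition of constants, so $R_i$ steps of the recursion can be combined. For $|q|=\sigma_i$ and $i<\mu$ this gives
\begin{equation}\label{block}
v(y,q)=\Sel_q\Big[w\mapsto I_w(y,q)+v\big(\Phi_w(y,q),q_w\big)\Big].
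\end{equation}
Here $w$ runs over the words of length $R_i$, and $\Sel_q$ is the composition of the rules along the tree of these words. Being made of minima and maxima, it satisfies
\begin{equation}\label{nonexp}
|\Sel_q[F]-\Sel_q[\bar F]|\le\max_w|F(w)-\bar F(w)|.
\end{equation}

The next lemma uses a known integration by parts (see \cite{SBD}).

\begin{lem}\label{lemEuler}
Let $w$ be a word of length $T/h$, acting on $(x,0)$, and let $\tilde q$ be the polygon with $\tilde q(kh)=q^k$. If a path $q$ satisfies $|q-\tilde q|\le(2d+2)h$ on $[0,T]$, then $|I(q)-I_w(x,0)|\le C\omega(h)$. For problem \eqref{defu},
\begin{equation}\label{uv}
|u(x,a)-v(x,0)|\le C\omega(h).
\end{equation}
\end{lem}

\begin{proof}
The polygon $\tilde y$ through the points $y^k$ satisfies $\tilde y'=X(\tilde y,\tilde q)\tilde q'+O(h)$. Thus
\[
y(\sigma)-\tilde y(\sigma)=\int_0^\sigma X(y,q)(q-\tilde q)'+\int_0^\sigma\big(X(y,q)-X(\tilde y,\tilde q)\big)\tilde q'+O(h\sigma).
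\]
Each $X_j(y(\cdot),q(\cdot))$ is bounded and $K(L+1)$-Lipschitz. After integration by parts, the first integral is therefore $O(h(1+\sigma))$. The norm of the second is at most $L\int_0^\sigma\|y-\tilde y\|+Ch\sigma$. Gronwall's lemma yields $\|y(\sigma)-\tilde y(\sigma)\|\le Che^{L\sigma}$.

Likewise $I_w(x,0)=\int_0^Te^{-\lambda\sigma}\ell(\tilde y,\tilde q)\tilde q'\,d\sigma+O(h)$. The same splitting bounds the difference of the costs on $[0,T]$ by $Ch+C\omega(h)$. The part of $I(q)$ beyond $T$ has absolute value at most $K\omega(h)$, because $he^{L\sigma}\ge1$ there. This proves the first claim.

For problem \eqref{defu}, $v(x,0)$ is the minimum of $I_w(x,0)$ over the words with $q^k_2\le1-a$ for all $k$. Such a word, continued forever with the letter 1, is an admissible path. Conversely, given an admissible path $q$, the formula $q^k_2=h\lfloor q_2(kh)/h\rfloor$ defines such a word, with $|q-\tilde q|\le4h$. Hence \eqref{uv} follows from the first claim.
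\end{proof}

\subsection{The fully discrete problem}

\subsubsection*{Discretization elements}

We construct a tree. A node $P$ has a depth $i\le\mu$, a centre $(z,p)\in\RR^\nu\times Q_h$ and an integer rank $r\ge0$. It is \emph{terminal} if $i=\mu$ or $r>12n$. The root $P_0$ has depth $0$, centre $(x,0)$ and rank $0$.

To each node we attach the affine map
\[
Y_P(\xi)=z+X(z,p)\xi .
\]
An \emph{offset} of $P$ is a point $\theta\in Q_h\cap[0,H_i)^d$ with $|p+\theta|=\sigma_i$. The pair $(P,\theta)$ represents the state $(Y_P(\theta),p+\theta)$. The offsets keep the position on the fine lattice exact without making the tree branch on it.

Let $P$ be non-terminal, and write $H=H_i$ and $R=R_i$. For $\xi\in[0,2H)^d$ define
\[
G_j(\xi)=X_j(Y_P(\xi),p+\xi)-X_j(z,p).
\]
Then $G_j(0)=0$ and $G_j$ is $K(L+1)$-Lipschitz. For $m\ge0$ let $\Lambda_m=2^{1-m}H\ZZ^d\cap[0,2H)^d$, and let $[\xi]_m\in\Lambda_m$ be obtained by rounding each coordinate of $\xi$ down. Note that $[\xi]_0=0$ and $[[\xi]_m]_{m-1}=[\xi]_{m-1}$.

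The node $P$ has one child for each label
\[
(b,m,j,s,\eta),\qquad b\in\{0,1\}^d,\quad m\ge1,\quad 1\le j\le d,\quad s=\pm1,\quad \eta\in\Lambda_m .
\]
This child has depth $i+1$, rank $r+m$ and centre $(Y_P(Hb)+\zeta,\ p+Hb)$, where
\begin{equation}\label{zeta}
\zeta=s\,(d+1)\,2^mH\,\big(G_j(\eta)-G_j([\eta]_{m-1})\big).
\end{equation}
Since $|\eta-[\eta]_{m-1}|\le d\,2^{1-m}H$, we have $\|\zeta\|\le CH^2$ for every label.

\subsubsection*{Interpolation weights}

Fix an offset $\theta$ of $P$ and a word $w=(j_1,\dots,j_R)$. Put $\xi^0=\theta$ and $\xi^k=\xi^{k-1}+he_{j_k}$. These points lie in $[0,2H)^d$, so there is a unique decomposition
\[
\xi^R=Hb+\theta_w,\qquad b\in\{0,1\}^d,\quad\theta_w\in[0,H)^d .
\]
Draw a triple $(j,s,\xi)$ equal to
\[
\begin{array}{lll}
(j_k,+1,\xi^{k-1})&\text{with probability } h/((d+1)H),& k=1,\dots,R,\\[1mm]
(j,-1,Hb)&\text{with probability } (\theta_w)_j/((d+1)H),& j=1,\dots,d,\\[1mm]
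(1,+1,0)&\text{with the remaining probability.}&
\end{array}
\]
The first two lines have total mass at most 1. Independently, draw $m\ge1$ with probability $2^{-m}$. Let $P'$ be the child with label $(b,m,j,s,[\xi]_m)$, and let $\EE_{\theta,w}$ denote the mean over $P'$. In every outcome, $\theta_w$ is an offset of $P'$ and represents the lattice point $(p+\theta)_w$.

The fully discrete value is defined by $V(P,\theta)=0$ at terminal nodes, and otherwise by
\begin{equation}\label{scheme}
V(P,\theta)=\Sel_{p+\theta}\Big[w\mapsto I_w\big(Y_P(\theta),p+\theta\big)+\EE_{\theta,w}V(P',\theta_w)\Big].
\end{equation}

\begin{obs}
Children with $m>12n$ are terminal, so the mean in \eqref{scheme} is a finite sum with non-negative weights. It is computed exactly. Thus \eqref{scheme} is a deterministic monotone scheme of semi-Lagrangian type.
\end{obs}

\section{Main result. Complexity of the monotone problem}

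\begin{teo}\label{main}
Consider problem \eqref{dinam}--\eqref{defu} on $\RR^\nu$, under \eqref{condg} and \eqref{condf} for the Euclidean norm, and let $N(\eps)$ be given by \eqref{defN}. There are $c,C,\eps_0>0$, depending only on $\lambda,L_g,M_g,L_f,M_f$, such that the following holds for $0<\eps\le\eps_0$.
\begin{itemize}
\item[(a)] For every $\nu\ge1$ and every $(x,a)$, a deterministic algorithm finds a number $U$ and a step control $\alpha\in\calA(a)$ with
\[
|U-u(x,a)|\le\eps,\qquad J(x,\alpha)\le u(x,a)+\eps .
\]
It uses at most $e^{CN(\eps)}$ evaluations of the data and $\nu e^{CN(\eps)}$ operations.
\item[(b)] For every $\nu\ge2$ we have $\calC(\eps,\nu)\ge\frac13e^{c\min\{\nu,N(\eps)\}}$. This remains true if $g$ is known to the algorithm.
\end{itemize}
\end{teo}

For (a) we take $U=V(P_0,0)$ and split the error as
\begin{equation}\label{split}
|u(x,a)-U|\le|u(x,a)-v(x,0)|+|v(x,0)-V(P_0,0)|.
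\end{equation}
The first term is covered by \eqref{uv}. The three lemmas below deal with the second term, the cost and the lower bound.

\subsection{Preliminary results}

The first two lemmas hold for all the data and selection rules considered in Section 2.

\begin{lem}\label{lemConv}
We have $|V(P_0,0)-v(x,0)|\le C\omega(h)$.
\end{lem}

The proof rests on two propositions. In both, $P$ is a non-terminal node of depth $i$, $\theta$ is an offset of $P$, and $w$ is a word of length $R_i$. We abbreviate
\[
H=H_i,\quad q=p+\theta,\quad \hat y=Y_P(\theta),\quad \hat y'=Y_{P'}(\theta_w),\quad \EE=\EE_{\theta,w}.
\]

\begin{propo1}
There is a constant $C_0$ such that
\[
\|\EE\hat y'-\Phi_w(\hat y,q)\|\le C_0H^3,\qquad \EE\|\hat y'-\EE\hat y'\|^2\le C_0H^4 .
\]
\end{propo1}

\begin{proof}
Let $(y^k,q^k)$ be the Euler points issued from $(\hat y,q)$. Then $q^k=p+\xi^k$ and $\|y^k-z\|\le K|\xi^k|\le K(d+1)H$. Hence $X_j(y^k,q^k)=X_j(z,p)+O(H)$, and summing \eqref{euler} gives $y^k=Y_P(\xi^k)+O(H^2)$. It follows that
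\[
X_j(y^k,q^k)=X_j(z,p)+G_j(\xi^k)+O(H^2).
\]
Summing \eqref{euler} once more, we obtain
\begin{equation}\label{true}
\Phi_w(\hat y,q)=Y_P(\xi^R)+h\sum_{k=1}^RG_{j_k}(\xi^{k-1})+O(H^3).
\end{equation}

Let $(z',p')$ be the centre of $P'$. Since $\|\zeta\|\le CH^2$, we have $X_j(z',p')=X_j(z,p)+G_j(Hb)+O(H^2)$. Therefore, in every outcome,
\begin{equation}\label{child}
\hat y'=z'+X(z',p')\theta_w=Y_P(\xi^R)+\sum_{j=1}^d(\theta_w)_jG_j(Hb)+\zeta+O(H^3).
\end{equation}
So $\hat y'$ lies within $CH^2$ of a deterministic point, which gives the second estimate.

If we average \eqref{zeta} over $m$ alone, the series telescopes to $s(d+1)HG_j(\xi)$. Averaging next over the triple,
\[
\EE\zeta=h\sum_{k=1}^RG_{j_k}(\xi^{k-1})-\sum_{j=1}^d(\theta_w)_jG_j(Hb).
\]
Inserting this in \eqref{child} and comparing with \eqref{true} gives the first estimate.
\end{proof}

\subsubsection*{Definition of the error bound $\calE$}

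For $0\le i\le\mu$ put
\[
A_i=C_0\sum_{k=i}^{\mu-1}H_k^4e^{-2L\sigma_k},\qquad B_i=C_0\sum_{k=i}^{\mu-1}H_k^3e^{-L\sigma_k},
\]
\[
\omega_i(\delta)=h\sum_{\sigma\in h\ZZ\cap[\sigma_i,T)}e^{-\lambda\sigma}\min\{1,\delta e^{L\sigma}\}.
\]
Each $\omega_i$ is concave and non-decreasing, and $\omega_0\le e^\lambda\omega$. For a node $P$ of depth $i$ and rank $r$, an offset $\theta$ and any $y\in\RR^\nu$, set $\Delta=e^{-L\sigma_i}\|y-Y_P(\theta)\|$ and
\[
\calE(P,\theta,y)=2K\,\omega_i\Big(\sqrt{\Delta^2+A_i}+B_i\Big)+K'\,2^{\mu-i}\Big(\frac43\Big)^{r-12n}.
\]

\begin{propo2}
For every $y\in\RR^\nu$,
\[
|I_w(y,q)-I_w(\hat y,q)|+\EE\,\calE\big(P',\theta_w,\Phi_w(y,q)\big)\le\calE(P,\theta,y).
\]
\end{propo2}

\begin{proof}
Let $\delta=\sqrt{\Delta^2+A_i}+B_i$, so that $\delta\ge\Delta$. An Euler step multiplies distances by at most $e^{Lh}$. Hence, at the parameter $\sigma=\sigma_i+kh$, the Euler points issued from $y$ and from $\hat y$ are at most $\Delta e^{L\sigma}$ apart. This gives
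\begin{equation}\label{run}
|I_w(y,q)-I_w(\hat y,q)|\le2K\big(\omega_i(\delta)-\omega_{i+1}(\delta)\big).
\end{equation}

Let $\Delta'=e^{-L\sigma_{i+1}}\|\Phi_w(y,q)-\hat y'\|$. Because the norm is Euclidean,
\[
\EE\|\Phi_w(y,q)-\hat y'\|^2=\|\Phi_w(y,q)-\EE\hat y'\|^2+\EE\|\hat y'-\EE\hat y'\|^2 .
\]
By Proposition i it follows that
\[
\EE\Delta'^2\le(\Delta+B_i-B_{i+1})^2+A_i-A_{i+1}.
\]
The function $t\mapsto\omega_{i+1}(\sqrt{t+A_{i+1}}+B_{i+1})$ is concave and non-decreasing. By Jensen's inequality,
\begin{equation}\label{jensen}
\begin{aligned}
\EE\,\omega_{i+1}\Big(\sqrt{\Delta'^2+A_{i+1}}+B_{i+1}\Big)&\le\omega_{i+1}\Big(\sqrt{(\Delta+B_i-B_{i+1})^2+A_i}+B_{i+1}\Big)\\
&\le\omega_{i+1}(\delta).
\end{aligned}
\end{equation}
Finally $\EE(4/3)^m=\sum_{m\ge1}(2/3)^m=2$, so the mean of the second term of $\calE$ at $P'$ equals that term at $P$. Together with \eqref{run} and \eqref{jensen}, this proves the claim.
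\end{proof}

\subsubsection*{Proof of Lemma \ref{lemConv}}

\begin{proof}
We show by backward induction on the depth that
\[
|V(P,\theta)-v(y,p+\theta)|\le\calE(P,\theta,y)\qquad\text{for all } y\in\RR^\nu .
\]
At depth $\mu$ the left side is zero. If $r>12n$, it is at most $K'\le\calE$. At a non-terminal node we subtract \eqref{block} from \eqref{scheme}, and apply \eqref{nonexp}, the induction hypothesis and Proposition ii.

At the root take $y=x$, so that $\Delta=0$. By \eqref{sums}, $\sqrt{A_0}+B_0\le Ch$. By \eqref{sizes},
\[
2^\mu(3/4)^{12n}\le\big(8\cdot(3/4)^{12}\big)^n\le3^{-n}\le h .
\]
Hence
\begin{equation}\label{root}
\calE(P_0,0,x)\le C\omega(h),
\end{equation}
which proves the lemma.
\end{proof}

\begin{lem}\label{lemCost}
The number $V(P_0,0)$ can be computed with $e^{Cn}$ evaluations and $\nu e^{Cn}$ operations. Suppose in addition that each $\sel_q$ is the minimum over a non-empty set of allowed letters. Then at the same cost one can find an allowed word $w$ of length $T/h$ with $I_w(x,0)\le V(P_0,0)+C\omega(h)$.
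\end{lem}

\begin{proof}
For given $m$ there are $2^d\cdot2d\cdot2^{dm}\le2^{3dm}$ labels. An integer $r$ is an ordered sum of positive integers in at most $2^r$ ways. So at most $2^{(3d+1)r}$ nodes have rank $r$, and at most $e^{Cn}$ nodes are non-terminal. The centre of each is obtained from that of its parent with a bounded number of evaluations.

By \eqref{sizes}, a non-terminal node has at most $n^d$ offsets, and \eqref{scheme} involves at most $d^n$ words. For each word, $I_w$ takes at most $n$ Euler steps, and the mean has at most $12n(n+d+1)$ non-zero terms. Each vector operation costs $O(\nu)$. This proves the first claim.

For the second, fix a minimizing allowed word in \eqref{scheme} at every non-terminal pair $(P,\theta)$. Start at $(P_0,0)$, write down the chosen word $w$, move to the random pair $(P',\theta_w)$, and repeat. On reaching a terminal node, complete the text by allowed letters, in a fixed manner, to a word $W$ of length $T/h$.

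Suppose this procedure is started at $(P,\theta)$ and its letters are applied to a state $y$. By Proposition ii and backward induction, the expected Euler cost is at most $V(P,\theta)+\calE(P,\theta,y)$. In view of \eqref{root}, some outcome satisfies $I_W(x,0)\le V(P_0,0)+C\omega(h)$.

The word $W$ is determined by the last non-terminal node visited. We form this word for every non-terminal node that the procedure can reach, compute the Euler costs of these at most $e^{Cn}$ allowed words, and keep the best.
\end{proof}

\subsubsection*{A system that records its control}

For the lower bounds we allow two choices of norm: either all norms $\|\cdot\|$ are Euclidean, or all are $\ell^1$. A \emph{recorder} is a map $\Gamma:\RR\times[0,1]\to\RR^D$ that is 1-Lipschitz in each variable and vanishes for $t\notin(0,1)$. For a measurable control $\alpha$ with values in $[0,1]$, put
\[
Z(\alpha)=\int_0^1\Gamma(t,\alpha(t))\,dt .
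\]
We write $\med$ for the median of three numbers.

\begin{propo3}
For every recorder there is a $g$ with state space $\RR\times\RR^D$ that satisfies \eqref{condg} and has the following property. Let $(y_0(t),z(t))$ be the trajectory from the origin under $\alpha$, and let $t_1=1+\pi/(2L)$. For $t\ge t_1$, the vector $z(t)$ is a positive multiple of $Z(\alpha)$, and
\[
\|z(t)\|\ge c\min\{1,\|Z(\alpha)\|e^{L(t-t_1)}\}.
\]
If $\Gamma$ is affine in $a$, then so is $g$.
\end{propo3}

\begin{proof}
Let $c_0=M_g/2$, $\varrho=c_0/L$ and $c_1=\min\{c_0,L,Lc_0\}$. Define
\[
S(z)=\frac{\varrho z}{\varrho+\|z\|},\qquad \chi(y_0)=\sin\Big(\med\Big\{0,\frac{y_0-c_0}{\varrho},\frac\pi2\Big\}\Big),
\]
\[
g(y_0,z,a)=\Big(c_0,\ c_1\Gamma(y_0/c_0,a)+L\chi(y_0)S(z)\Big).
\]
The term with $\Gamma$ vanishes for $y_0\ge c_0$, and the term with $S$ vanishes for $y_0\le c_0$. Since $\|\Gamma\|\le1$ and $\|S\|\le\varrho$, we have $\|g\|\le M_g$. By the choice of $c_1$, the map $g$ is $L$-Lipschitz in $a$, and it is $L$-Lipschitz in the state on $\{y_0\le c_0\}$.

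If $\|z\|\le\|\bar z\|$, then
\[
\|S(z)-S(\bar z)\|\le\frac{\varrho}{\varrho+\|\bar z\|}\Big(1+\frac{\|z\|}{\varrho+\|z\|}\Big)\|z-\bar z\|\le\|z-\bar z\|.
\]
Also $\varrho^2\chi'^2+\chi^2\le1$. Along a segment, the derivative of $\chi S$ therefore has norm at most $\varrho|\chi'||\dot y_0|+\chi\|\dot z\|\le\|(\dot y_0,\dot z)\|$. So $g$ is $L$-Lipschitz in the state on $\{y_0\ge c_0\}$ too, and \eqref{condg} holds.

Along the trajectory, $y_0=c_0t$ and $z(1)=c_1Z(\alpha)$. After time 1 the point $z$ moves outwards on its ray, or stays at $0$. For $t\ge t_1$ we have $\chi=1$, and if $z\neq0$ the derivative of $\log\|z\|+\|z\|/\varrho$ equals $L$. Hence $\|z(t)\|\ge\min\{\varrho,\ c_1\|Z(\alpha)\|e^{L(t-t_1)-1}\}$.
\end{proof}

By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$ lies within Hamming distance $D/4$ of a given point. The greedy construction of Gilbert and Varshamov thus gives a set $\Sigma_D\subset\{\pm1\}^D$ with $\#\Sigma_D\ge e^{D/8}$, any two elements of which differ in at least $D/4$ places.

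\begin{lem}\label{lemLow}
Consider problem \eqref{defu} with $a=0$ and with any class of measurable controls in place of $\calA(0)$. Suppose that, for some recorder and some $\delta>0$, this class contains controls $\alpha_s$, $s\in\Sigma_D$, with $Z(\alpha_s)=\delta s/\|s\|$. If $\nu\ge D+1$ and $\eps\le c\,\omega(\delta)$, then $\calC(\eps,\nu)\ge\frac13e^{D/8}$, even when $g$ is known.
\end{lem}

\begin{proof}
Take $x=0$ and the dynamics of Proposition iii, leaving any further coordinates at rest. In either norm, the unit vectors $\bar s=s/\|s\|$, $s\in\Sigma_D$, are at mutual distance at least $1/2$. The functions
\[
\psi_s(z)=\max\Big\{0,\ \tfrac14\|z\|-\big\|z-\|z\|\bar s\big\|\Big\}
\]
are 3-Lipschitz, and the sets $\{\psi_s>0\}$ are pairwise disjoint. The costs $f_s=-\min\{M_f,L_f\psi_s/3\}$ satisfy \eqref{condf} and are non-positive. Under $\alpha_s$ we have $\psi_s(z(t))=\|z(t)\|/4$ for $t\ge t_1$. By Proposition iii, the value for the cost $f_s$ is at most $-c'\omega(\delta)$ for a constant $c'>0$. This is at most $-3\eps$ if $c=c'/3$. For the cost $f=0$ the value is $0$.

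Run on $f=0$ a correct algorithm that makes at most $Q$ evaluations. By disjointness, there is an $s$ such that the algorithm evaluates a point of $\{f_s\ne0\}$ with probability at most $Q/\#\Sigma_D$. So, with probability at least $2/3-Q/\#\Sigma_D$, it avoids that set and returns a number in $[-\eps,\eps]$. With the same random choices it returns the same number for $f_s$, and this answer is wrong. Hence $2/3-Q/\#\Sigma_D\le1/3$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
For $\delta\le1$, splitting the integral at $\sigma=L^{-1}\log(1/\delta)$ gives
\[
\omega(\delta)=\delta\int_0^{L^{-1}\log(1/\delta)}e^{(L-\lambda)\sigma}d\sigma+\frac{\delta^{\lambda/L}}{\lambda}.
\]
As $\delta\to0$ there are three cases.
\begin{itemize}
\item If $L<\lambda$, then $\omega(\delta)\sim\delta/(\lambda-L)$.
\item If $L>\lambda$, then $\omega(\delta)\sim L\delta^{\lambda/L}/(\lambda(L-\lambda))$.
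\item If $L=\lambda$, then $\omega(\delta)\sim L^{-1}\delta\log(1/\delta)$.
\end{itemize}
In each case \eqref{defN} shows that there is a $c_*>0$ such that, for every fixed $\kappa>0$,
\begin{equation}\label{scale}
\lim_{\eps\to0}\ \eps^{-1}\omega\big((\kappa N(\eps))^{-3/2}\big)=c_*\kappa^{-3\gamma/2}.
\end{equation}

\emph{Part (a).} Let $n$ be the least perfect square with $n\ge\kappa N(\eps)$. By \eqref{split} and Lemmas \ref{lemEuler} and \ref{lemConv}, $|U-u(x,a)|\le C\omega(n^{-3/2})$. The word given by Lemma \ref{lemCost}, continued with the letter 1, defines a step control $\alpha\in\calA(a)$. By Lemma \ref{lemEuler}, $J(x,\alpha)\le u(x,a)+C\omega(n^{-3/2})$. By \eqref{scale}, both errors are at most $\eps$ if we choose first $\kappa$ large and then $\eps_0$ small. Lemma \ref{lemCost} gives the cost.

\emph{Part (b).} For an integer $n\ge1$ let $\tau(t)$ be the distance from $t$ to $n^{-1}\ZZ$. Take $D=n$. For $t\in[\frac{k-1}n,\frac kn]$, $1\le k\le n$, and $s\in\Sigma_n$, define
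\begin{equation}\label{hard}
\Gamma(t,a)=\med\{-\tau(t),\,a-t,\,\tau(t)\}\,e_k,\qquad \alpha_s(t)=t+s_k\tau(t).
\end{equation}
Put $\Gamma=0$ for $t\notin[0,1]$ and $\alpha_s=1$ for $t\ge1$. The map $\Gamma$ vanishes at the times $k/n$, so it is a recorder. Since $\tau$ is 1-Lipschitz, $\alpha_s\in\calA(0)$. Moreover
\begin{equation}\label{Zs}
Z(\alpha_s)=\frac{s}{4n^2},
\end{equation}
and this vector has Euclidean norm $\delta=\frac14n^{-3/2}$. Choose $n=\min\{\nu-1,\lfloor\kappa N(\eps)\rfloor\}$. By \eqref{scale}, the condition $\eps\le c\,\omega(\delta)$ of Lemma \ref{lemLow} holds if first $\kappa$ and then $\eps_0$ are small. That lemma gives $\calC(\eps,\nu)\ge\frac13e^{n/8}$.
\end{proof}

\subsection{About the discount and the hypotheses}

A problem is \emph{weakly tractable} \cite{NW} if $\log(1+\calC(\eps,\nu))=o(\eps^{-1}+\nu)$ as $\eps^{-1}+\nu\to\infty$.

\begin{cor}
Under the hypotheses of Theorem \ref{main}, the monotone control problem is weakly tractable if and only if $\lambda>\frac23L_g$.
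\end{cor}

\begin{proof}
If $\lambda>\frac23L_g$, then $N(\eps)=o(1/\eps)$ and part (a) applies. Otherwise $N(\eps)\ge1/\eps$, and we use part (b) with $\nu=\lceil N(\eps)\rceil$.
\end{proof}

For $\lambda\neq L_g$ we have $N(\eps)^{3/2}=\eps^{-1/\gamma}$, which is the exponent of the tree of trajectories. The next theorem shows that the gain over this exponent is lost in three situations.

\begin{teo}\label{limits}
Consider data satisfying \eqref{condg}--\eqref{condf}. Let $\eps\le\eps_0$, $\nu\ge2$ and $N=N(\eps)$.
\begin{itemize}
\item[(a)] If all measurable controls with values in $[0,1]$ are admitted, then $\calC(\eps,\nu)\ge\frac13e^{c\min\{\nu,N^{3/2}\}}$.
\item[(b)] The same bound holds for monotone controls if the Euclidean norm is replaced by the $\ell^1$ norm.
\item[(c)] Suppose that a set $\mathcal F\subset\calA(0)$ contains an $\eps$-optimal control at $(x,a)=(0,0)$ for all data on the Euclidean plane. Then $\#\mathcal F\ge e^{cN^{3/2}}$.
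\end{itemize}
\end{teo}

\begin{proof}
We keep the function $\tau$ of \eqref{hard}, and $\kappa$ denotes a small constant.

(a) Let $D=n^2$. On the cell $[\frac{k-1}n,\frac kn]\times[\frac{l-1}n,\frac ln]$ define
\[
\Gamma(t,a)=\med\Big\{-\tau(t),\ \frac{\sin2\pi na}{2\pi n},\ \tau(t)\Big\}\,e_{kl}.
\]
This map vanishes on the boundaries of the cells, so it is a recorder. Divide each interval $[\frac{k-1}n,\frac kn]$ into $n$ subintervals on which $\min\{\tau,\frac1{2\pi n}\}$ has the same integral. That integral is $c'n^{-3}$ with an absolute constant $c'>0$. On the $l$-th subinterval, let $\alpha_s$ be the point $a\in[\frac{l-1}n,\frac ln]$ with $\sin2\pi na=s_{kl}$. Then $Z(\alpha_s)=c'n^{-3}s$, which has norm $c'/D$. Apply Lemma \ref{lemLow} and \eqref{scale}, with $D$ the largest square not exceeding $\min\{\nu-1,(\kappa N)^{3/2}\}$.

(b) The vector \eqref{Zs} has $\ell^1$ norm $1/(4n)$. Apply Lemma \ref{lemLow} with $D=n=\min\{\nu-1,\lfloor(\kappa N)^{3/2}\rfloor\}$.

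(c) Let $n=\lfloor(\kappa N)^{3/2}\rfloor$, and suppose that $\#\mathcal F<e^{n/8}$. Consider the pseudometric $\rho(\alpha,\beta)=\int_0^1\min\{|\alpha-\beta|,\tau\}\,dt$. The controls $\alpha_s$ of \eqref{hard} are at mutual distance at least $1/(16n)$. So some $\alpha_s$ is at distance at least $1/(32n)$ from every element of $\mathcal F$. Apply Proposition iii with $D=1$ and
\[
\Gamma(t,a)=\tfrac12\min\{|a-\alpha_s(t)|,\tau(t)\}\qquad(0\le t\le1),
\]
and take $f=\min\{M_f,L_f|z|\}$. Under $\alpha_s$ we have $z\equiv0$, so the value is $0$. Every $\alpha\in\mathcal F$ has $Z(\alpha)\ge1/(64n)$, and hence $J(0,\alpha)\ge c\,\omega(1/n)$. By \eqref{scale} this exceeds $\eps$, a contradiction.
\end{proof}

In particular, without monotonicity the problem is not weakly tractable for any discount.

\section{Further examples}

\subsection{Games with monotone controls}

Differential games with monotone controls were studied in \cite{BJ83}. Let $g$ and $f$ depend on two scalar controls and satisfy \eqref{condg}--\eqref{condf}, with the $\ell^1$ distance between control pairs. The minimizer uses $\alpha\in\calA(a)$ and the maximizer uses $\beta\in\calA(a')$.

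A \emph{strategy} maps the opponent's controls to one's own, with the following restriction. For some $\vartheta>0$ and all integers $k\ge0$, the reply on $[0,(k+1)\vartheta)$ depends only on the opponent's control on $[0,k\vartheta)$. With $\mathsf A$ and $\mathsf B$ ranging over strategies, set
\[
u^+=\inf_{\mathsf A}\sup_\beta J(x,\mathsf A[\beta],\beta),\qquad u^-=\sup_{\mathsf B}\inf_\alpha J(x,\alpha,\mathsf B[\alpha]).
\]
Induction along the union of the two time grids gives, for any two strategies, controls with $\alpha=\mathsf A[\beta]$ and $\beta=\mathsf B[\alpha]$. Hence $u^-\le u^+$.

\begin{teo}
For this game on Euclidean $\RR^\nu$ we have $u^+=u^-$. For $\eps\le\eps_0$, the value can be computed deterministically within $\eps$ using $e^{CN(\eps)}$ evaluations and $\nu e^{CN(\eps)}$ operations. The lower bound of Theorem \ref{main}(b) also holds.
\end{teo}

\begin{proof}
Take $d=3$. As in \eqref{embed}, let $X_1=g$ and $\ell_1=e^{\lambda(\min\{q_2,1\}+\min\{q_3,1\})}f$, with $g$ and $f$ evaluated at the controls $\min\{a+q_2,1\}$ and $\min\{a'+q_3,1\}$. The other $X_j$ and $\ell_j$ are zero. Let
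\[
\sel_q(F_1,F_2,F_3)=\min\{F_2,\max\{F_3,F_1\}\},
\]
omitting $F_2$ if $a+q_2+h>1$ and $F_3$ if $a'+q_3+h>1$. Then $v(x,0)$ is the value of a finite game. At each step the minimizer may raise her control by $h$. If she declines, the maximizer may raise his. If both decline, time advances by $h$.

Given $\beta$, put $\beta(0-)=a'$. Let the minimizer play the finite game optimally, and always decline once $|q|\ge T$. Her fictitious opponent raises exactly when $a'+q_3+h\le\beta(q_1-)$. The resulting infinite word defines step controls $\alpha$ and $\tilde\beta$, and the map $\beta\mapsto\alpha$ is a strategy with $\vartheta=h$. By Lemma \ref{lemEuler},
\[
J(x,\alpha,\tilde\beta)\le v(x,0)+C\omega(h).
\]
On $[kh,(k+1)h)$ we have $\beta(kh-)-h<\tilde\beta\le\beta$. Since $\beta$ is monotone, it follows that $\int_0^t|\beta-\tilde\beta|\le h(1+t)$. By Gronwall's lemma the two trajectories differ by at most $Che^{Lt}$, so the two costs differ by at most $C\omega(h)$. Thus $u^+\le v(x,0)+C\omega(h)$.

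The same argument with the roles exchanged gives $u^-\ge v(x,0)-C\omega(h)$. Letting $h\to0$ shows that $u^+=u^-$. Lemmas \ref{lemConv} and \ref{lemCost}, with \eqref{scale}, give the upper bound. The lower bound follows by taking data independent of $\beta$.
\end{proof}

\subsection{Switched and control-affine systems}

Fix $d\ge2$, and let $g_j(x)$ and $f_j(x)$, $1\le j\le d$, satisfy \eqref{condg}--\eqref{condf} on Euclidean $\RR^\nu$. Consider the dynamics $\dot y=\sum_j\beta_jg_j(y)$ with running cost $\sum_j\beta_jf_j(y)$ and discount $\lambda$. The control $\beta$ is any measurable function with values in the unit simplex. Alternatively, its values may be restricted to the vertices.

\begin{teo}
Both parts of Theorem \ref{main} hold for this problem, with constants that also depend on $d$. The control found in part (a) takes its values at the vertices.
\end{teo}

\begin{proof}
Take $X_j=g_j$, $\ell_j=f_j$ and $\sel_q=\min$. Controls correspond to paths through $q'=\beta$, and words give controls with values at the vertices.

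Given a path $q$, choose $j_k$ so that $q^{k-1}_{j_k}<q_{j_k}(kh)$. This is possible because $|q^{k-1}|<|q(kh)|$. By induction, $q^k_j\le q_j(kh)+h$ for all $j$. The two vectors have the same sum of coordinates, so $|q^k-q(kh)|\le2dh$, and Lemma \ref{lemEuler} applies. This gives \eqref{uv} for the present problem, and part (a) follows as before.

For part (b), use the recorder $\Gamma(t,a)=(2a-1)\tau(t)e_k$ and the controls $\alpha_s=(1+s_k)/2$ on $[\frac{k-1}n,\frac kn]$. They satisfy \eqref{Zs}. The map $g$ of Proposition iii is affine in $a$, so we may take $g_1=g(\cdot,0)$ and $g_j=g(\cdot,1)$ for $j\ge2$. The costs in Lemma \ref{lemLow} do not depend on the control, and the proof of Theorem \ref{main}(b) applies unchanged.
\end{proof}

\section{Conclusions}

For bounded Lipschitz data on Euclidean space, the logarithm of the dimension-free cost of the monotone control problem has order $N(\eps)$, for every discount. The interpolation error $k/\sqrt h$, which limits the accuracy of the finite element scheme of \cite{PAP}, is what allows a scheme without a mesh to beat every fixed enumeration of controls.

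These results concern the worst case and a single initial point. The constants $c$ and $C$ in the exponents do not match, and we make no claim that the scheme is competitive in low dimension. We have not treated state constraints, smoother data or stochastic dynamics.

\end{document}
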